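\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\i}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NL}{\mathcal{N}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{How many conduction delays are needed to lock\\ a random Haken Lighthouse network?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the tuning of conduction delays can overcome weight heterogeneity in a large Haken Lighthouse network. The $N$ neurons have a zero-threshold sigmoidal rate function, $\alpha$-function synapses and independent weights uniform on $[-1/N,1/N]$. Before the weights are drawn, the edges are grouped into $K$ tracts, each with one source and one adjustable delay. The following hold with probability tending to one. Under any plasticity rule that keeps the delays bounded and changes them at rate at most $1/2$, only $O(N^{1/4}K^{1/2})$ neurons can share a mean firing rate. For a suitable grouping, an arbitrarily slow but non-local feedback attains this order, and locks all frequencies once $K$ is of order $N^{3/2}$. Phase locking requires order $N^{5/3}$ tracts. This many also suffice for a linearly stable synchronous state, if the delays may be finely tuned and polynomially long. In particular, one conduction speed per neuron locks at most $O(N^{3/4})$ neurons. Moreover, no phase-locked state has all of its delays commensurate with the period, even when every edge is tuned separately.
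\end{abstract}

\section{Introduction}

Neurons that receive different amounts of synaptic input tend to fire at different rates, and this is a basic obstacle to coherent activity in a spiking network. Myelination changes the speed of action potentials in response to activity, and so offers a way of coordinating neurons that leaves their synapses untouched. The Haken Lighthouse model \cite{Haken,Coombes} is a convenient setting in which to ask how much can be achieved in this way, since its spikes are generated by a phase whose velocity is an explicit function of the synaptic input.

Coombes, Thul, Ruschel and Nicks \cite{CTRN} recently obtained existence and stability conditions for phase-locked states of this model with arbitrary delays, and added a rule for white matter plasticity. Their last example is a randomly weighted network, in which a common frequency is not expected to arise spontaneously. They give each neuron one adjustable conduction speed and steer its delay towards a whole number of firing periods, with the aim of making locked states more accessible. They do not claim that the network locks, and they identify heterogeneous networks as needing further analysis. This leaves open whether a better rule could lock their network, and if not, what is missing.

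Plastic delays promote coherence in a number of other models \cite{Pajevic,Noori,Park}. The closest recent studies concern phase oscillators on rings and connectomes, with a speed for each edge \cite{Jolly} or for each node \cite{Ruschel}. It is also known that heterogeneous coupling destroys the synchrony of pulse-coupled oscillators \cite{Denker}, and that prescribed spike patterns can be obtained by designing the weights \cite{Memmesheimer}. The size of frequency-locked clusters was studied for lattices with random frequencies by Strogatz and Mirollo \cite{Strogatz}. We are not aware of an earlier bound on the number of delays that must be adjusted when the weights are random and fixed.

This paper finds that number, up to a constant factor, for the random ensemble of \cite{CTRN} as $N\to\infty$. We let the edges share $K$ delays according to a pattern chosen independently of the weights. Locking imposes $N$ equations, so one might expect $K$ of order $N$ to be enough. The correct orders are
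\[
K\asymp N^{3/2}\ \text{ for a common frequency},\qquad K\asymp N^{5/3}\ \text{ for phase locking}.
\]
Below the first threshold, the largest group that can be given a common frequency has size of order $N^{1/4}K^{1/2}$. The impossibility results hold for all bounded, slowly varying delays, whatever rule produces them. The matching constructions use knowledge of the weights, and are not proposed as biological mechanisms.

The exponents have a simple origin. The total input weights of the neurons differ by about $N^{-1/2}$. A delay does not alter the charge carried by a spike, so it can correct these differences only through the curvature of the rate function. With $K$ delays, the mean square input that can be generated is of order $K/N^2$. The leading nonlinearity of a zero-threshold sigmoid is cubic, so a periodic state needs $(K/N^2)^{3/2}\gtrsim N^{-1/2}$. Moving delays can instead concentrate a large input on a few neurons at a time, and need only $K/N^2\gtrsim N^{-1/2}$.

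Section~\ref{Sec:Model} describes the network and proves the estimate on its inputs that is used throughout. Sections~\ref{Sec:Freq} and \ref{Sec:Phase} derive the limits on frequency locking and phase locking, and the consequences for commensurate states. In Sec.~\ref{Sec:Moving} we construct a slow feedback that attains the first limit, and in Sec.~\ref{Sec:Sync} a stable synchronous state that attains the second. Section~\ref{Sec:Discussion} discusses the scope of the results. An input waveform needed for both constructions is obtained in Appendix~A.

\section{The random Lighthouse network\label{Sec:Model}}

Node $i$ has an unwrapped phase $\theta_i\in\mathbb R$, and fires at the times $T_i^m$ when $\theta_i=2\pi m$. The phases obey
\begin{equation}
\dot\theta_i=S(\psi_i),\qquad \psi_i(t)=\sum_{j=1}^N w_{ij}\,y_{ij}(t),\qquad y_{ij}(t)=\sum_m\eta(t-t_{ij}^m),
\label{model}
\end{equation}
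where $S(x)=1/(1+\e^{-\beta x})$, and $\eta(t)=\alpha^2t\e^{-\alpha t}$ for $t\ge0$ and vanishes otherwise. The arrival time $t_{ij}^m$ solves $t-\tau_{ij}(t)=T_j^m$. For constant delays this is the model of \cite{CTRN} with threshold $h=0$, the value used in all of their examples. For varying delays, (\ref{model}) fixes the convention that each spike delivers one unit impulse on arrival. As in \cite[Sec.~7.3]{CTRN}, the weights $w_{ij}$ with $i\ne j$ are independent and uniform on $[-1/N,1/N]$, and $w_{ii}=0$. We write $W=(w_{ij})$.

A \emph{tract} is a set of edges with a common source that are constrained to have the same delay. An \emph{architecture} is a partition of the edges into $K$ tracts, chosen before the weights are drawn. The node-wise model of \cite{CTRN} has $K=N$, and their edge-wise model has $K=N(N-1)$. The values of the delays may depend on the weights and on the activity in any way.

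We call the delays \emph{admissible} if they are non-negative, bounded in time, and Lipschitz with $|\dot\tau_{ij}|\le1/2$. The bound on their size may depend on $N$. This covers the plasticity rule of \cite{CTRN} whenever the speeds stay in a compact subset of $(0,\infty)$ and adaptation is sufficiently slow. Since $S<1$, successive spikes are at least $2\pi$ apart, and we require the same of the initial history. Successive arrivals on an edge are then at least $4\pi/3$ apart, so
\begin{equation}
|y_{ij}|+|\dot y_{ij}|+|\psi_i|\le C .
\label{bounded}
\end{equation}

The parameters $\alpha,\beta>0$ are fixed, and $c,C$ denote positive constants that depend only on them unless stated otherwise. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\one=(1,\dots,1)^\top$. \emph{With high probability} (w.h.p.) means with probability tending to one as $N\to\infty$, uniformly over architectures. The events in question concern the weights alone, so our conclusions hold for all solutions at once. Standard facts about concentration and nets can be found in \cite{Vershynin}.

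The heterogeneity to be overcome lies in the independent row sums $R_i=\sum_jw_{ij}$. By the Berry--Esseen theorem, the distribution function of $\sqrt N R_i$ is within $CN^{-1/2}$ of that of a centred Gaussian with variance $1/3$. The Dvoretzky--Kiefer--Wolfowitz inequality then shows that w.h.p., for every interval $\mathcal I$,
\begin{equation}
\#\{i:R_i\in\mathcal I\}\le C\big(N^{3/2}|\mathcal I|+N^{1/2}\log N\big).
\label{spread}
\end{equation}
The variables $\sqrt NR_i$ are sub-Gaussian. Hence $\max_i|R_i|\le N^{-1/2}\log N$ w.h.p., and any fixed set $I$ of at most $n$ nodes satisfies
\begin{equation}
\sum_{i\in I}R_i^2\le Cn/N\quad\text{with probability at least }1-\e^{-n}.
\label{rows}
\end{equation}

To bound the inputs, let $W_y=(w_{ij}y_{ij})$, where the numbers $y_{ij}$ are constant on tracts and $|y_{ij}|\le1$. For fixed signs $y_{ij}=\pm1$ and unit vectors $u,v$, Hoeffding's inequality gives $\Pr(u^\top W_yv>s/N)\le\e^{-s^2/2}$. Take $s=C\sqrt K$ and sum over the $2^K$ choices of signs and over $u,v$ in a $1/4$-net of the sphere with at most $9^N$ points. Since $K\ge N$, we obtain w.h.p.
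\begin{equation}
\sup_y\|W_y\|\le C\sqrt K/N,\qquad \|W\|\le CN^{-1/2}.
\label{norm}
\end{equation}
The first bound extends from signs to real $y$ by convexity, and to complex $y$ by separating real and imaginary parts. The second is the case $K=N$. Applying (\ref{norm}) to the signals in (\ref{bounded}), with $\psi=W_y\one$, gives
\begin{equation}
\|\psi(t)\|^2+\|\dot\psi(t)\|^2\le CK/N\quad\text{for almost all }t.
\label{budget}
\end{equation}

\section{Limits on frequency locking\label{Sec:Freq}}

We begin with a weak notion of coherence. A group $G$ of nodes is \emph{frequency locked} if $\theta_i(t)-\theta_j(t)=o(t)$ as $t\to\infty$ for all $i,j\in G$. No periodicity is assumed. Write
\begin{equation}
S(x)=\tfrac12+\tfrac{\beta}{4}x+\NL(x),\qquad |\NL(x)|\le C\min(x^2,|x|^3),
\label{split}
\end{equation}
where $\NL$ is odd. Because the delays are bounded and $\eta$ has unit integral, $\int_0^ty_{ij}$ differs from $\theta_j(t)/2\pi$ by a bounded amount. Integrating (\ref{model}) therefore gives
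\begin{equation}
(I_N-bW)\,\theta(t)=\tfrac t2\one+Z(t)+O(1),\qquad Z_i(t)=\int_0^t\d t'\,\NL(\psi_i(t')),\qquad b=\frac{\beta}{8\pi},
\label{balance}
\end{equation}
where $O(1)$ is bounded in $t$ for fixed $N$. The delays affect the long-time rates only through $Z$.

Choose a sequence $t\to\infty$ along which $\theta(t)/t\to\frac12\one+\omega$ and $Z(t)/t\to\zeta$. Then
\begin{equation}
\zeta=(I_N-bW)\,\omega-\tfrac b2R .
\label{zeta}
\end{equation}
By (\ref{budget}) and (\ref{split}), $\|\zeta\|_1\le CK/N$. Since $|S(x)-\frac12|\le C|x|$, we also have $\|\omega\|^2\le CK/N$. Hence $\|W\omega\|_1\le\sqrt N\|W\|\|\omega\|\le CK/N$, and
\begin{equation}
\sum_{i=1}^N\big|\omega_i-\tfrac b2R_i\big|\le CK/N .
\label{rigid}
\end{equation}
In the node-wise model, the changes in frequency that plasticity can bring about thus have a sum that is bounded independently of $N$.

If $G$ is frequency locked, then $\omega$ is constant on $G$. By (\ref{rigid}), at least half of the row sums in $G$ lie in an interval of length $CK/(N|G|)$. Substituting in (\ref{spread}) gives $|G|\le CN^{1/2}K/|G|+CN^{1/2}\log N$. This proves our first result.

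\begin{theorem}\label{T1}
Fix an architecture with $K$ tracts. With high probability, for every solution of (\ref{model}) with admissible delays, each frequency-locked group has at most $CN^{1/4}K^{1/2}$ nodes. In particular, a common frequency requires $K\ge cN^{3/2}$.
\end{theorem}

\section{Limits on phase locking\label{Sec:Phase}}

We next consider a phase-locked state, with $T_i^m=(m+\phi_i)T$ for all $m\in\mathbb Z$. The delays may be constant, or admissible and $T$-periodic. From (\ref{bounded}) we have $2\pi\le T\le C$. Each $y_{ij}$ is $T$-periodic with unit integral over a period, so the locking conditions are
\begin{equation}
\tfrac\beta4R_i=2\pi-\tfrac T2-\int_0^T\d t\,\NL(\psi_i(t)),\qquad i=1,\dots,N .
\label{lock}
\end{equation}
All nodes with $\|\psi_i\|_\infty\le a$ therefore have their row sums in one interval of length $Ca^3$. By (\ref{spread}), w.h.p.\ every phase-locked state satisfies
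\begin{equation}
\|\psi_i\|_\infty\ge cN^{-1/6}\quad\text{for at least }N/2\text{ nodes.}
\label{need}
\end{equation}
On the other hand, $\|\psi_i\|_\infty^2\le C\int_0^T(\psi_i^2+\dot\psi_i^2)$, so (\ref{budget}) gives
\begin{equation}
\sum_i\|\psi_i\|_\infty^2\le CK/N .
\label{have}
\end{equation}
Comparing (\ref{need}) and (\ref{have}) yields $K\ge cN^{5/3}$.

The same comparison excludes commensurate states. For constant delays, $y_{ij}(t)=P(t-\phi_jT-\tau_{ij})$ with $P(t)=\sum_m\eta(t-mT)$. Let $r_{ij}$ be the distance of $\tau_{ij}/T$ from the nearest integer, which is the mismatch that the sculpting procedure of \cite{CTRN} seeks to remove. Since $P$ is Lipschitz, $\psi_i$ is within $CN^{-1}\sum_jr_{ij}$ of $\psi_i^0=\sum_jw_{ij}P(t-\phi_jT)$. The bound on $\|W\|$ gives $\sum_i\|\psi_i^0\|_\infty^2\le C$, as in (\ref{have}). Summing (\ref{need}) over the nodes, we find $cN^{5/6}\le CN^{1/2}+CN^{-1}\sum_{i\ne j}r_{ij}$. Together these arguments give the following.

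\begin{theorem}\label{T2}
Fix an architecture with $K<cN^{5/3}$ tracts. With high probability, no choice of constant delays, or of admissible delays with the firing period, supports a phase-locked state, stable or otherwise. With high probability, every phase-locked state with arbitrary constant edge-wise delays has mean mismatch $N^{-2}\sum_{i\ne j}r_{ij}\ge cN^{-1/6}$.
\end{theorem}

The exponent $5/3$ does not depend on our definition of a tract. Suppose that constant delays are given by any map $[0,1]^K\to[0,N^\nu]^{N\times N}$ that is independent of the weights and $N^\nu$-Lipschitz in the maximum norms, where $K\ge N$ and $\nu>0$ is fixed. This allows, for example, fibres of unequal length to share a speed. Place a grid of mesh $N^{-\nu-2}$ on the $K$ parameters, the period, the phases, and one observation time $t_i\in[0,C]$ for each node. It has $\exp(O(K\log N))$ points and determines every $\psi_i(t_i)$ to within $O(N^{-2})$. At a fixed grid point the $\psi_i(t_i)$ are independent and sub-Gaussian, and obey (\ref{rows}) for any $n\ge N$. Taking $n$ to be a large multiple of $K\log N$ gives (\ref{have}) with an extra factor $\log N$. Thus w.h.p.\ phase locking requires $K\ge c_\nu N^{5/3}/\log N$.

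\section{Frequency locking with slowly moving delays\label{Sec:Moving}}

We now show that Theorem~\ref{T1} is sharp. From here on $T=4\pi$, the period of an isolated node, and $P$ is the corresponding periodic response. For a $T$-periodic input $\psi$ we define
\begin{equation}
F[\psi]=\int_0^T\d t\,\big(S(\psi(t))-\tfrac12\big),\qquad g_\psi(x)=\int_0^T\d t\,S'(\psi(t))P'(t-x).
\label{Fg}
\end{equation}
Thus $F$ is the excess phase gained per period. Delaying an input of weight $w$ that arrives at time $x$ changes $F$ at the rate $-wg_\psi(x)$. Appendix~A provides an integer $q$ and times $x_0=0,x_1,\dots,x_{2q-1}$, depending only on $\alpha$ and $\beta$, such that
\begin{equation}
V(t)=\frac1q\sum_{k=0}^{q-1}\big[P(t-x_k)-P(t-x_{q+k})\big]\quad\text{satisfies}\quad\kappa:=-F[V/4]/T>0 .
\label{V}
\end{equation}
Since $V$ has zero mean, the input $\pm V/4$ changes $Z_i$ at the mean rate $\mp\kappa$.

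Let $N\le K\le C_1N^{3/2}$, with $C_1$ to be fixed below. Divide the nodes into $\lfloor K/N\rfloor$ \emph{bundles} whose sizes are within one of $n=N/\lfloor K/N\rfloor$. The edges from one source into one bundle form a tract, so there are at most $K$ tracts. All nodes in a bundle $I$ receive the same signals, and the bound on $\|W\|$ gives
\begin{equation}
\sum_{i\in I}\psi_i(t)^2\le C .
\label{bundle}
\end{equation}

\subsection{A feedback rule}

Take target frequencies $\frac12\one+\omega$, define $\zeta$ by (\ref{zeta}), and suppose that
\begin{equation}
\sum_{i\in I}|\zeta_i|\le\kappa/4\quad\text{for every bundle }I.
\label{load}
\end{equation}
We shall keep $Y(t)=Z(t)-t\zeta$ bounded, using delays in $[T,2T]$ that move at a prescribed speed $\varepsilon\in(0,1/2]$. The idea of always serving the largest backlog, and its quadratic Lyapunov function, come from queueing theory \cite{Tassiulas}.

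Divide time into epochs of length $L$. At the start $t_0$ of an epoch, select in each bundle a node $i$ with the largest $|Y_i|$, and let $s=\pm1$ be the sign of $Y_i$ (either sign if $Y_i=0$). Forecast that source $j$ will fire at the times $t_0-2\theta_j(t_0)+mT$. With $k=j\bmod q$, put $x(j)=x_k$ if $sw_{ij}>0$, and $x(j)=x_{q+k}$ otherwise. Choose a delay in $[T,2T]$ that would make the forecast spikes reach the bundle at $x(j)$ modulo $T$. Move the actual delay to this value at speed $\varepsilon$, and hold it there for the rest of the epoch.

In the following estimates $L$ is fixed and $N\to\infty$. Let $d_j=\int_{t_0}^{t_0+L}|S(\psi_j)-\frac12|$. Spikes of $j$ emitted during the epoch are within $2d_j$ of their forecast. By (\ref{budget}), $N^{-1}\sum_jd_j\le CL\sqrt K/N=o(1)$. Put $t_1=t_0+T/\varepsilon+2T$. For $t_1\le t\le t_0+L$ and every node $l$ of the bundle,
\begin{equation}
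|y_{lj}(t)-P(t-x(j))|\le Cd_j+C\e^{-\alpha(t-t_1)/2}.
\label{forecast}
\end{equation}
For $d_j>1$ this follows from (\ref{bounded}). For $d_j\le1$, pair each spike with its forecast. Spikes emitted before $t_0+T/\varepsilon$ have arrived by $t_1$, and their pairs account for the exponential term. Spikes not yet emitted contribute to neither signal, because the delays exceed $2d_j$. The remaining pairs contribute at most $Cd_j$, since $\eta'$ is bounded and decays exponentially.

By Hoeffding's inequality, the weights $w_{ij}$ with $x(j)=x_k$ sum to $s/4q+o(1)$, and those with $x(j)=x_{q+k}$ sum to $-s/4q+o(1)$. For a row $l\ne i$, which is independent of row $i$, the corresponding sums are $o(1)$. These statements hold w.h.p.\ for all $i$, $l$ and $s$ together. Up to the exponential term in (\ref{forecast}), the selected node therefore receives $sV/4+o(1)$ and the others receive $o(1)$. By (\ref{split}) and (\ref{bundle}), the sum of $|\NL(\psi_l)|$ over the other nodes of the bundle is at most $C\max_{l\ne i}|\psi_l|$. Integrating over the epoch, the restriction $Y_I$ of $Y$ to the bundle changes by
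\[
-s\kappa L\,e_i+\varrho,\qquad\|\varrho\|_1\le C/\varepsilon+o(1)+\kappa L/4,
\]
where $e_i$ is a coordinate vector and we have used (\ref{load}).

Choose $L$ so that $C/\varepsilon\le\kappa L/8$. For large $N$ we then have $\|\varrho\|_1\le\kappa L/2$, and
\[
\|Y_I(t_0+L)\|^2\le\|Y_I(t_0)\|^2-\kappa L\|Y_I(t_0)\|_\infty+\tfrac94\kappa^2L^2 .
\]
The norm decreases whenever $\|Y_I\|_\infty>9\kappa L/4$, so $Y$ is bounded. By (\ref{balance}) and the invertibility of $I_N-bW$, so is $\theta(t)-t(\frac12\one+\omega)$.

\subsection{Choosing the locked group}

For $\omega=0$ we have $\zeta=-bR/2$, and (\ref{rows}) gives $\sum_{i\in I}|\zeta_i|\le Cn/\sqrt N$ for all bundles w.h.p. We fix $C_1$ so that this implies (\ref{load}) when $K=\lfloor C_1N^{3/2}\rfloor$. The whole network then locks, and the same architecture serves for every larger $K$.

For smaller $K$, let
\[
G=\{i:|R_i|\le rN^{-1/2}\},\qquad r=c_1K^{1/2}N^{-3/4},
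\]
with $c_1$ small enough that $r\le1$. Since $r\ge c_1N^{-1/4}$, the Berry--Esseen and Chernoff bounds give $cnr\le|G\cap I|\le Cnr$ for all bundles w.h.p. In particular $|G|\ge cc_1N^{1/4}K^{1/2}$.

Set $\omega=0$ on $G$, and define its other components by the linear equations $\zeta_i=0$ for $i\notin G$. By (\ref{norm}) these have a solution with $\|\omega\|\le C\|R\|\le C$. Using $n\le2N^2/K$, we obtain
\[
\sum_{i\in I}|\zeta_i|\le Cnr^2N^{-1/2}+C\sqrt{nr}\,\|W\omega\|\le Cc_1^2+o(1).
\]
Thus (\ref{load}) holds for small $c_1$, and we have proved a converse to Theorem~\ref{T1}.

\begin{theorem}\label{T3}
For every $K\ge N$ there is an architecture with at most $K$ tracts that has the following property. For each fixed $\varepsilon\in(0,1/2]$, with high probability there are a group $G$ of at least $\min(N,cN^{1/4}K^{1/2})$ nodes and a weight-dependent feedback rule, with $\tau_{ij}\in[4\pi,8\pi]$ and $|\dot\tau_{ij}|\le\varepsilon$, under which the phase differences within $G$ stay bounded. This holds from every initial state with delays in that range.
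\end{theorem}

\section{Sculpting a stable synchronous state\label{Sec:Sync}}

It remains to match Theorem~\ref{T2}. We seek constant delays for which $T_i^m=mT$ is a linearly stable solution. The inputs are then $\psi_i(t)=\sum_jw_{ij}P(t-\tau_{ij})$, and the state exists exactly when $F[\psi_i]=0$ for all $i$. Following \cite[Sec.~3]{CTRN}, perturbations $\delta T_i^m=\e^{m\lambda}v_i$ of the firing times satisfy $\mathcal M(\lambda)v=0$, where
\begin{equation}
\mathcal M_{ij}=(\e^\lambda-1)S(\psi_i(0))\delta_{ij}-w_{ij}G_{ij},\qquad G_{ij}=\sum_{p\in\mathbb Z}\e^{-p\lambda}\!\int_0^T\!\d t\,S'(\psi_i(t))\,\eta'(t+pT-\tau_{ij}).
\label{M}
\end{equation}
The further diagonal term that appears in \cite{CTRN} vanishes, because
\begin{equation}
\sum_jw_{ij}\,g_{\psi_i}(\tau_{ij})=\int_0^T\d t\,S'(\psi_i)\dot\psi_i=0 .
\label{rowzero}
\end{equation}
By \emph{linear stability} we mean that, modulo $2\pi\i$, the only zero of $\det\mathcal M$ in $\operatorname{Re}\lambda\ge0$ is a simple one at $\lambda=0$.

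The difficulty is that the phase couplings $w_{ij}g_{\psi_i}(\tau_{ij})$ form a dense matrix with entries of both signs and zero trace. We shall place almost every arrival at a zero of $g_{\psi_i}$, where it affects the firing rate but carries no phase coupling. A few edges into each node are then displaced slightly to supply a coupling of our choice.

\subsection{A stabilising motif}

For a small fixed $\epsilon_0>0$, consider
\[
A(u)=\begin{bmatrix}0&1&\epsilon_0u\\-1&0&-\epsilon_0/2\\1&0&0\end{bmatrix},\qquad \det\big(z-A(\e^{-z})\big)=z^3+z-\epsilon_0z\e^{-z}+\epsilon_0/2 .
\]
Any zero with $\operatorname{Re}z\ge0$ satisfies $|z^3+z|\le\epsilon_0(|z|+\frac12)$, and so lies near $0$ or $\pm\i$. The zeros near these points have real parts $-\epsilon_0/2$ and $\epsilon_0(\frac12-\sin1)/2$, up to $O(\epsilon_0^2)$. Both are negative, so all zeros lie in the open left half-plane. This is an instance of the known stabilisation of oscillators and integrators by delayed feedback \cite{Abdallah,Niculescu}.

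Such a block can be enlarged by one node. Choose $a,a'$ with $[A(1)^{-1}]_{aa'}\ne0$. Append a row whose only non-zero entry is $\epsilon_1$ in column $a$, and a column whose only non-zero entry is $1$ in row $a'$. The determinant is multiplied by $z-\epsilon_1[(z-A(\e^{-z}))^{-1}]_{aa'}$. The matrix entry here is bounded for $\operatorname{Re}z\ge0$, and is real and non-zero at $z=0$. For small $\epsilon_1$ only the single zero near the origin could be unstable, and it is negative for one sign of $\epsilon_1$. We thus also have stable blocks of sizes four and five with zero diagonal.

Let $\mathcal A(u)$ be block diagonal on the nodes $2,\dots,N$, with all blocks equal to $A(u)$ except for a last one of size three, four or five. Node $1$ acts as a pacemaker in the matrix
\[
J^\circ(u)=\begin{bmatrix}0&0\\-\mathcal A(1)\one&\mathcal A(u)\end{bmatrix}.
\]
Put $\gamma=N^{-15}$. Our target couplings are $\Lambda_{ij}=\gamma J^\circ_{ij}(1)/2$ for $i\ge2$. In the first row we take $\Lambda_{12}=-\Lambda_{13}=\gamma N^{-2}$ and all other entries zero. An edge is \emph{special} if $\Lambda_{ij}\ne0$, and \emph{long} if its entry in $J^\circ$ contains $u$. Each row of $\Lambda$ sums to zero, has at most five non-zero entries, and has an entry of modulus at least $\gamma N^{-2}$.

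\subsection{Sharing delays between neurons\label{Sec:Share}}

Let $\delta>0$ be a small constant, to be fixed in Sec.~\ref{Sec:Stab}, and let $n=\lfloor c_0N^{1/3}\rfloor$ with $c_0$ small in terms of $\delta$. Divide the nodes into $\lceil N/n\rceil$ bundles of size at most $n$, and designate $\lfloor N^{2/3}\rfloor$ nodes as \emph{private sources}. Every special edge, and every edge leaving a private source, is a tract on its own. The other edges from one source into one bundle form a single tract. This architecture is independent of the weights, and has at most $N\lceil N/n\rceil+N^{5/3}+5N=O(N^{5/3})$ tracts.

Suppose that for each node we are given numbers $m_{ik}$, $0\le k<3q$, with
\begin{equation}
\sum_km_{ik}=R_i,\qquad |m_{ik}|\le C|R_i|^{1/3}\ \ (k<2q),\qquad |m_{ik}|\le C|R_i|\ \ (k\ge2q).
\label{masses}
\end{equation}
We claim that w.h.p., for all such data, the tracts can be given labels $k$ so that:
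\begin{enumerate}
\item[(i)] the edges into node $i$ with label $k$ have total weight $m_{ik}+O(\gamma^4)$;
\item[(ii)] special edges have label $0$, and labels $k\ge2q$ occur only on edges from private sources;
\item[(iii)] at most $(\delta+o(1))N$ edges into each node have a non-zero label.
\end{enumerate}

We first use the shared tracts for a coarse fit. Fix disjoint sets $U_1,\dots,U_{2q-1}$, each of $\lfloor\delta N/2q\rfloor$ non-private sources. For a bundle $I$ and $1\le k<2q$, let $W'$ be the submatrix of $W$ with rows in $I$ and columns in $U_k$. From it we omit the at most $6n$ sources that lie in $I$ or send a special edge to $I$. With high probability, for all $I$ and $k$,
\begin{equation}
\|W'^\top v\|_1\ge c\delta\|v\|\quad\text{for all }v\in\mathbb R^I.
\label{embed}
\end{equation}
This is the usual argument for embedding a Euclidean space in $\ell^1$ \cite{FLM}. For a fixed unit vector $v$, the terms $|\sum_iw_{ij}v_i|$ are independent and at most $\sqrt n/N$. Their means are at least $c/N$, by comparison of second and fourth moments. Hoeffding's inequality bounds the probability that their sum is below half of its mean by $\exp(-c\delta N/n)$. The sum is $\sqrt n$-Lipschitz in $v$, so it suffices to consider a net with $\exp(O(n\log n))$ points. Since $n\log n=o(N/n)$, a union bound proves (\ref{embed}).

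The image of the cube $[-\frac12,\frac12]^{U}$ under $W'$, where $U$ is the set of columns, has support function $\frac12\|W'^\top v\|_1$. By (\ref{embed}) it contains the ball of radius $c\delta/2$ about the origin. By (\ref{rows}) and H\"older's inequality, w.h.p.\ for all bundles,
\[
\sum_{i\in I}m_{ik}^2\le Cn^{2/3}\Big(\sum_{i\in I}R_i^2\Big)^{1/3}\le CnN^{-1/3}\le Cc_0 .
\]
For small $c_0$ there is therefore a vector $\sigma\in[0,1]^U$ with $(W'\sigma)_i=m_{ik}+\frac12(W'\one)_i$ for all $i\in I$. As in \cite{Beck}, we take an extreme point of the set of such vectors, which has at most $n$ fractional coordinates. Rounding these changes each sum by at most $n/N$. Give label $k$ to the tracts whose rounded coordinate is $1$. Since w.h.p.\ all the sums $(W'\one)_i$ are $O(N^{-1/2}\log N)$, we have fitted $m_{ik}$ to that accuracy. The numbers $m_{ik}$ with $k\ge2q$ are themselves of this order.

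For the fine fit we use a theorem of Lueker \cite{Lueker}, in the form given in \cite[Theorem 1]{daCunha}. There is an absolute constant $C_L$ such that, for $\epsilon\in(0,1/3)$ and at least $C_L\log(1/\epsilon)$ independent uniform variables on $[-1,1]$, with probability at least $1-\epsilon$ every point of $[-1,1]$ is within $\epsilon$ of a subset sum.

From the non-special edges that join private sources to node $i$, reserve $\lceil N^{3/5}\rceil$ disjoint blocks of $\lceil N^{1/20}\rceil$ edges for each label $k\ge1$. There are enough edges because $3/5+1/20<2/3$. Taking $\epsilon=\gamma^4$, w.h.p.\ every block can supply any weight in $[-1/N,1/N]$ to within $\gamma^4/N$. The blocks for one label can then remove any residual of modulus at most $N^{-2/5}$, with error at most $\gamma^4$. All unused tracts receive label $0$, and (i) holds for this label because the total weight is $R_i$. This proves the claim.

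\subsection{Exact locking}

With high probability $N^{-3}\le|R_i|\le N^{-1/2}\log N$ for all $i$, and $|w_{ij}|\ge N^{-3}$ on all special edges. Indeed, each of these lower bounds fails with probability at most $N^{-2}$. Appendix~A then supplies for each node an ideal input $\Psi_i=\sum_{k<3q}m_{ik}P(t-x_k)$ that satisfies (\ref{masses}) and
\begin{equation}
F[\Psi_i]=0,\qquad g_{\Psi_i}(x_k)=0\ \ (0\le k<3q),\qquad \min\Big(|g_{\Psi_i}'(0)|,\Big|\int_0^TS'(\Psi_i)V\Big|\Big)\ge c|R_i|^{2/3}\ge cN^{-2}.
\label{ideal}
\end{equation}
The times $x_k$ with $k<2q$ are those of (\ref{V}) and are common to all nodes. The others depend on $i$, which (ii) permits.

We use two regularity properties. Both $F[\psi]$ and $g_\psi(x)$ are Lipschitz functions of $\psi\in L^1$, uniformly in $x$. Also $g'_{\Psi_i}$ is bounded and Lipschitz, uniformly in $i$, because $\Psi_i$ is Lipschitz and $P'$ has bounded variation on the circle.

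First displace each special edge from time $0$ to
\[
o_{ij}=\frac{\Lambda_{ij}}{w_{ij}\,g_{\Psi_i}'(0)}=O(N^5\gamma).
\]
This adds $\Xi_i=\sum_jw_{ij}[P(t-o_{ij})-P(t)]$ to the input, the sum being over special edges. The rows of $\Lambda$ sum to zero, so $\sum_jw_{ij}o_{ij}=0$ and the first-order term cancels. Since $\|P(\cdot-o)-P+oP'\|_{L^1}\le Co^2$, we have $\|\Xi_i\|_{L^1}=O(N^{10}\gamma^2)$.

Next, the function $\xi\mapsto F[\Psi_i+\Xi_i+\xi V]$ is $O(N^{10}\gamma^2)$ at $\xi=0$. By (\ref{ideal}) its slope there has modulus at least $cN^{-2}$, and its second derivative is bounded. It therefore vanishes at some $\xi_i=O(N^{12}\gamma^2)$. The coefficients of $\Psi_i+\xi_iV$ still satisfy (\ref{masses}), and we apply Sec.~\ref{Sec:Share} to them. Give a non-special edge with label $k$ the arrival time $x_{ij}=x_k$, and a special edge the arrival time $x_{ij}=o_{ij}$. The resulting input has $F[\psi_i]=O(\gamma^4)$ and $\|\psi_i-\Psi_i\|_{L^1}=O(N^{12}\gamma^2)$. Using (\ref{ideal}) and $N^{12}\gamma=N^{-3}$, we find on every edge that
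\begin{equation}
w_{ij}\,g_{\psi_i}(x_{ij})=\Lambda_{ij}+O(\gamma N^{-3}).
\label{coupling}
\end{equation}

Finally, take a special edge into $i$ with $|\Lambda_{ij}|\ge\gamma N^{-2}$ and vary its arrival time by up to $\gamma^2$. Estimate (\ref{coupling}) remains valid throughout, so $F[\psi_i]$ moves monotonically, by at least $\gamma^3N^{-2}/2$ in each direction. This exceeds $O(\gamma^4)$, and hence $F[\psi_i]=0$ exactly at some position. No other input is affected.

We reduce each $x_{ij}$ modulo $T$ to $(0,T]$, and set $\tau_{ij}=x_{ij}+T/\gamma$ on long edges and $\tau_{ij}=x_{ij}$ on all others. Because $1/\gamma$ is an integer, the inputs are unchanged. The synchronous state therefore exists, satisfies (\ref{coupling}), and has $\max_i\|\psi_i\|_\infty=o(1)$.

\subsection{Linear stability\label{Sec:Stab}}

All estimates in this subsection are uniform in $\operatorname{Re}\lambda\ge0$. Put $z=(\e^\lambda-1)/\gamma$ and $u=\e^{-\lambda/\gamma}$. The inequality $|\e^{-p\lambda}-1|\le p|\e^\lambda-1|$, valid for integers $p\ge0$, gives $|u-1|\le|z|$. Together with the exponential decay of $\eta'$, it also allows us to write
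\[
G_{ij}=u_{ij}\big[g_{\psi_i}(x_{ij})+(\e^\lambda-1)\chi_{ij}\big],\qquad
\chi_{ij}=\sum_{p\ge0}\frac{\e^{-p\lambda}-1}{\e^\lambda-1}\int_0^T\!\d t\,S'(\psi_i)\,\eta'(t+pT-x_{ij}),
\]
with $|\chi_{ij}|\le C$. Here $u_{ij}=u$ on long edges and $u_{ij}=1$ otherwise. From (\ref{M}) and (\ref{coupling}),
\begin{equation}
\frac2\gamma\mathcal M=z(I_N-D)-J^\circ(u)-E,\qquad D_{ij}=2w_{ij}u_{ij}\chi_{ij}+\big(1-2S(\psi_i(0))\big)\delta_{ij},
\label{scaled}
\end{equation}
where $\|E\|=O(N^{-2})$. The first row of $\Lambda$ has been included in $E$.

The matrix $D$ is small. Replacing $S'(\psi_i)$ by $S'(0)$ changes each $\chi_{ij}$ by $o(1)$, and so changes $D$ by $o(1)$ in Frobenius norm. After this replacement $u_{ij}\chi_{ij}$ is constant on tracts, and (\ref{norm}) bounds the off-diagonal part by $O(N^{-1/6})$. The diagonal is $o(1)$, so $\|D\|=o(1)$.

The motif gives
\begin{equation}
\|(z-\mathcal A(u))^{-1}\|\le C/(1+|z|).
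\label{resolvent}
\end{equation}
For large $|z|$ this follows from $|u|\le1$. For bounded $z$ we have $\operatorname{Re}z\ge-O(\gamma)$ and $u=(1+\gamma z)^{-1/\gamma}=\e^{-z}+O(\gamma)$, so it follows by compactness from the stability of the three types of block. Let $X$ be the matrix (\ref{scaled}) without its first row and column. By (\ref{resolvent}) and a Neumann series, $X$ is invertible, and its inverse differs from $(z-\mathcal A(u))^{-1}$ by $o(1)/(1+|z|)$ in norm.

It remains to account for node $1$. By (\ref{rowzero}), the columns of (\ref{scaled}) sum to $zf$, where
\[
f=\one-D\one-\frac{u-1}{z}\,h .
\]
Here $h_i=\epsilon_0+O(N^{-3})$ if node $i$ receives a long edge, and $h_i=0$ otherwise. Replacing the first column by this sum, we obtain
\begin{equation}
\det(2\mathcal M/\gamma)=z\,\det X\,\big(f_1-\ell X^{-1}f'\big),
\label{schur}
\end{equation}
where $f'=(f_2,\dots,f_N)^\top$ and $\ell=(-zD_{1j}-E_{1j})_{j\ge2}$. The preceding estimates give $X^{-1}f'=(v+v')/(1+|z|)$, where $\|v'\|=o(\sqrt N)$, $\|v\|_\infty\le C$, and the entries of $v$ repeat with period three outside the last block. Since $\sum_{j\ge2}|D_{1j}|^2\le C/N$, the terms in $\ell X^{-1}f'$ that involve $v'$ or $E$ are $o(1)$.

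By (iii), all but $(\delta+o(1))N$ of the edges into node $1$ have the same delay, and hence the same $\chi_{1j}$. With high probability, the sum of $w_{1j}$ over each residue class of $j$ modulo three is $o(1)$. Hence $|\sum_{j\ge2}D_{1j}v_j|$ and $|(D\one)_1|$ are both at most $C\delta+o(1)$, with $C$ independent of $\delta$. The last factor in (\ref{schur}) is therefore within $C\delta+o(1)$ of $1$. We fix $\delta$ so that it cannot vanish. The only zero of (\ref{schur}) is then the simple zero of $z$, and the construction is complete.

\begin{theorem}\label{T4}
There is an architecture with at most $CN^{5/3}$ tracts for which, with high probability, some choice of constant delays in $(0,4\pi(N^{15}+1)]$ gives a linearly stable synchronous state of period $4\pi$. If stability is not required, all delays can be taken in $(0,4\pi]$.
\end{theorem}

The long delays are used only because the ensemble has no self-connections. If these are drawn from the same law as the other weights, the $1\times1$ block $A=-1$ can replace the motif. The same proof then gives stability with all delays in $(0,4\pi]$.

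\section{Discussion\label{Sec:Discussion}}

For the random Lighthouse ensemble, the capacity of white matter to produce locking is set by the number of delays that can be adjusted independently. With one speed per neuron, no admissible rule can give a common frequency to more than $O(N^{3/4})$ neurons, and this order is attained. Changing the thresholds or gains of the sculpting procedure in \cite{CTRN} therefore cannot lock a large network. A common frequency needs about $N^{1/2}$ separately adjustable delays per neuron, and phase locking needs about $N^{2/3}$. Between these two scales, slowly moving delays can keep all phase differences bounded although no frozen phase-locked state exists. Such behaviour cannot be described as drift along a phase-locked branch.

Commensurate delays preserve the phase of a signal, and for that reason they reproduce the inputs of a network without delays. These inputs are too weak to correct the spread of the row sums. Theorem~\ref{T2} measures the resulting conflict: locking forces a mean mismatch of order at least $N^{-1/6}$.

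The results have several restrictions. They are asymptotic and the constants have not been tracked, so they make no quantitative statement about the simulation with $N=100$ in \cite{CTRN}. The lower bounds require the tracts to be chosen independently of the weights, and do not apply if fibres are grouped according to synaptic strength. The exponent $5/3$ uses $S''(0)=0$, whereas the proof of Theorem~\ref{T1} needs only a quadratic bound on $\NL$. The feedback of Sec.~\ref{Sec:Moving} uses information from a whole bundle, and the state of Sec.~\ref{Sec:Sync} is finely tuned and only weakly attracting. Whether a local myelination rule can reach either threshold remains open.

\appendix
\section*{Appendix A}

Here we construct the waveform (\ref{V}) and the ideal inputs (\ref{ideal}). The idea is to repeat a pattern of arrivals $q$ times per period, so that for large $q$ the input is close to a triangle wave.

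Let $\Delta=T/q$ and $\rho=\alpha\Delta$. The Fourier transform of $\eta$ is $\alpha^2/(\alpha+\i\omega)^2$, so
\[
P_q(t):=\frac1q\sum_{k=0}^{q-1}P(t-k\Delta)=\frac{1+\rho^2p(t/\Delta)}{T},\qquad p(s)=\sum_{n\ne0}\frac{\e^{2\pi\i ns}}{(\rho+2\pi\i n)^2}.
\]
As $\rho\to0$, $p$ converges in the periodic Sobolev space $H^1$ to $p_0$, where $p_0'(s)=\frac12-s$ on $(0,1)$. Moreover $p=p_0-2\rho p_1+O(\rho^2)$ uniformly, where $p_1$ is the zero-mean primitive of $p_0$. For $x\in[0,1]$ define
\[
v(s)=p(s)-p(s-x),\qquad\Gamma(y)=\int_0^1\d s\,v(s)^2p'(s-y).
\]

At $\rho=0$ we have $v=Hz$ with $H=x(1-x)/2$. Here $z$ rises linearly from $-1$ to $1$ on $[0,x]$, and falls linearly back on $[x,1]$. Thus $\int v^3=0$ at $\rho=0$. Up to a common constant, the zero-mean primitive $v_1$ of $Hz$ equals $Hx(z^2-1)/4$ on the first interval and $-H(1-x)(z^2-1)/4$ on the second. Hence $\int H^2z^2v_1=\int H^2(z^2-\frac13)v_1=H^3(2x-1)/45$, and uniformly in $x$,
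\begin{equation}
\int_0^1v^3=-6\rho\int_0^1H^2z^2v_1+O(\rho^2)=\frac{\rho}{60}\,x^3(1-x)^3(1-2x)+O(\rho^2).
\label{cubic}
\end{equation}

Choose $x$ to maximise $\int v^3$. As $\rho\to0$, $x$ tends to $x_*=(1-1/\sqrt7)/2$, the unique maximiser of the polynomial in (\ref{cubic}), and $\int v^3\ge c\rho$. Stationarity in $x$ gives $\Gamma(x)=0$. Since $\Gamma(0)-\Gamma(x)=\int v^2v'=0$, we also have $\Gamma(0)=0$.

Convergence of $p$ and $v$ in $H^1$ implies convergence of $\Gamma$ in $C^1$. The limit has zero mean and derivative $H^2(\frac13-z^2)$, so it equals $H^2x_*(z-z^3)/6$ on $[0,x_*]$. For small $\rho$ it follows that $\Gamma'(0)\ne0$, and that $\Gamma$ has a further simple zero $y_0$ which tends to $x_*/2$.

We need one more non-degeneracy condition. The function $\tilde v(s)=2p(s-y_0)-p(s)-p(s-x)$ tends to $-\frac12x_*\big[(1-|z|)1_{[0,x_*]}-\frac12x_*\big]$. In the limit,
\[
\int_0^{x_*}Hz(1-|z|)\,p_0'=-\frac{Hx_*^2}{24},\qquad\int_0^1Hz\,p_0'=\frac{H(1-2x_*)}{6},
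\]
and therefore
\begin{equation}
\int_0^1v\,\tilde v\,p'\ \longrightarrow\ \frac{Hx_*^2(2-3x_*)}{48}\ne0 .
\label{nondeg}
\end{equation}

Set $x_k=k\Delta$ and $x_{q+k}=(k+x)\Delta$ for $0\le k<q$, so that $V(t)=\rho^2v(t/\Delta)/T$. Since $\NL(\psi)=-\beta^3\psi^3/48+O(\psi^5)$, we have $F[V/4]\le-c\rho^7+C\rho^{10}$. We now fix $q$ so large that this is negative, that the statements about $\Gamma$ hold, and that the integral in (\ref{nondeg}) is non-zero. This proves (\ref{V}).

Given a small row sum $R\ne0$, let $a$ be its real cube root. We look for $\Psi=a\Phi$ with
\[
\Phi=\mu_1V+\mu_2\big[2P_q(t-y\Delta)-P_q(t)-P_q(t-x\Delta)\big]+a^2P_q(t).
\]
The coefficients of $\Psi$ sum to $a^3=R$, and its additional arrival times are $x_{2q+k}=(k+y)\Delta$. Consider the three equations
\begin{equation}
a^{-3}F[\Psi]=0,\qquad a^{-2}g_\Psi(0)=0,\qquad a^{-2}g_\Psi(y\Delta)=0
\label{three}
\end{equation}
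for $(\mu_1,\mu_2,y)$. Because $\Psi$ has period $\Delta$ and $P'$ has zero mean,
\[
F[\Psi]=\tfrac\beta4a^3+\int_0^T\NL(a\Phi),\qquad g_\Psi(s)=\int_0^T\d t\,\NL'(a\Phi(t))\,P_q'(t-s).
\]
Both $\NL(\psi)/\psi^3$ and $\NL'(\psi)/\psi^2$ are analytic functions of $\psi^2$ near zero. Translation of $P_q$ is continuous in $H^1$ and continuously differentiable in $L^2$. Hence the left sides of (\ref{three}) extend to $C^1$ functions of $(\mu_1,\mu_2,y,a^2)$ near $a=0$, where they become
\[
\frac\beta4-\frac{\beta^3}{48}\int_0^T\Phi^3,\qquad-\frac{\beta^3}{16}\int_0^T\Phi^2P_q'(t),\qquad-\frac{\beta^3}{16}\int_0^T\Phi^2P_q'(t-y\Delta).
\]
These vanish at $\mu_2=0$, $y=y_0$ and $\mu_1=\mu_*>0$, where $\beta^2\mu_*^3\int_0^TV^3=12$.

At this point, $\mu_1$ affects only the first expression to first order, with a non-zero derivative. Likewise $y$ affects only the third, with a non-zero derivative because $\Gamma'(y_0)\ne0$. The derivative of the second expression with respect to $\mu_2$ is non-zero by (\ref{nondeg}). The Jacobian is thus invertible, and (\ref{three}) has a solution $(\mu_1,\mu_2,y)=(\mu_*,0,y_0)+O(a^2)$. The coefficients of $\Psi$ are $O(|a|)$ at the fixed times and $O(|a|^3)$ at the additional ones, which gives (\ref{masses}).

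The function $g_\Psi$ has period $\Delta$, so it vanishes at $x_k$ and $x_{2q+k}$ for $0\le k<q$. The identity $\int_0^TS'(\Psi)\dot\Psi=0$ then reduces to $a(\mu_1-\mu_2)g_\Psi(x\Delta)=0$, so $g_\Psi$ also vanishes at every $x_{q+k}$. Finally, $\Phi\to\mu_*V$ in $H^1$ as $a\to0$. Hence $a^{-2}g_\Psi'(0)$ and $a^{-2}\int_0^TS'(\Psi)V$ tend to non-zero multiples of $\Gamma'(0)$ and $\int_0^TV^3$ respectively. This proves (\ref{ideal}).

\end{document}
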